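# EXACT ASYMPTOTICS OF THE PENALTY METHOD FOR A MEMBRANE HEMIVARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hemivariational inequality for a membrane pressed against a rigid obstacle with a deformable coating, in any dimension $d\ge2$, and we replace the obstacle by a foundation with an arbitrary monotone contact law. We assume that the usual smallness condition holds, that the laws do not depend on the position, that the superpotential is $C^{1,1}$ near the level of the obstacle, and that the effective load $F$ is bounded and locally $C^{1,1}$. Nothing is assumed about the contact set or the sign of $F$. Let $\delta$ be the penetration under a fixed reference pressure. We prove that, uniformly in the law, the squared energy error equals an explicit integral over the regular part $\Sigma$ of the free boundary, up to $o(\delta^{3/2})$. Hence the error is $O(\delta^{3/4})$, a bound which can fail for $C^{1,\alpha}$ loads, for every $\alpha<1$. For the linear law of stiffness $1/\lambda$ the leading term is $(\frac56-\frac2e)\lambda^{3/2}\int_\Sigma F^2$, and no law with the same maximal stiffness does asymptotically better. Under further assumptions on the superpotential and the laws, we also find the first order term of the displacement outside the contact set.

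**Keywords.** Hemivariational inequality; Penalty method; Normal compliance; Convergence rate; Free boundary.

**2020 Mathematics Subject Classification.** 49J40, 35R35, 35B25, 74K15, 74M15.

## 1. INTRODUCTION

Contact with a rigid foundation leads to variational and hemivariational inequalities with unilateral constraints, whose theory is presented in [12, 13, 16, 19]. The penalty method removes the constraint by allowing penetration against a large reaction. It is both a numerical device and a mechanical model, since real foundations obey a normal compliance law, often of power type [15].

Sofonea and Tarzia [20] gave conditions for a sequence to converge to the solution of an elliptic hemivariational inequality. They applied them to a membrane on a layered foundation, and proved that the penalized displacement $u_\lambda$ converges to the constrained one $u$ for a large class of compliance functions $p$. A recent study of penalization for a boundary hemivariational inequality is [2]. The result in [20] gives no rate. It does not tell how large the error is, where it is located, or which function $p$ is best.

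For the classical obstacle problem with bounded data and the linear penalty, the standard estimates are $O(\lambda)$ in $L^\infty$ and $O(\lambda^{1/2})$ in $H^1$; see [14, 16, 18]. Upper bounds for power penalties and for boundary contact are given in [21] and [5]. The work closest to ours is that of Howison, Reisinger and Witte [11]. For the linear penalty in a one-dimensional parabolic problem, they computed a layer of width $\lambda^{1/2}$ and the first order correction by formal matched expansions. Such a layer suggests the rate $\lambda^{3/4}$ when the free boundary is smooth and the load is positive on it. However, free boundaries can be very irregular even for smooth data [17], and their regularity theory [4] does not apply where the load vanishes.

In this paper we find the leading term of the error without any hypothesis on the free boundary. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We set $V=H^1_0(\Omega)$, $\|w\|_V=\|\nabla w\|_{L^2}$ and $K=\{w\in V: w\le g\}$. We denote by $q^0$ and $\partial q$ the Clarke derivative and subdifferential of a function $q:\mathbb R\to\mathbb R$.

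**Problem $\mathscr M$.** *Find $u\in K$ such that*
$$\int_\Omega\nabla u\cdot\nabla(w-u)+\int_\Omega q^0(u-g;w-u)\ge\int_\Omega f(w-u)\qquad\forall\,w\in K.$$

A deformable foundation is described by a convex function $B:\mathbb R\to[0,+\infty]$ which vanishes on $(-\infty,0]$.

**Problem $\mathscr M_B$.** *Find $u_B\in V$ such that $B(u_B-g)\in L^1(\Omega)$ and, for all $w\in V$,*
$$\int_\Omega\nabla u_B\cdot\nabla(w-u_B)+\int_\Omega q^0(u_B-g;w-u_B)+\int_\Omega\big[B(w-g)-B(u_B-g)\big]\ge\int_\Omega f(w-u_B).$$

The main example is
$$B_\lambda(r)=\frac1\lambda\int_0^rp(t)\,dt\quad\text{if }r\le r_*,\qquad B_\lambda(r)=+\infty\quad\text{if }r>r_*,\tag{1.1}$$
where $0<r_*\le\infty$, and $p$ is continuous, nondecreasing and zero exactly on $(-\infty,0]$. We then write $u_\lambda$ for $u_{B_\lambda}$. For $d=2$ and constant $g$, these are the problems of [20, Section 5] with position-independent laws, after division by the Lamé coefficient and a translation of $q$.

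We keep the smallness condition of [20]. We also assume that $q'$ is Lipschitz near $0$ and that the effective load $F=f+\Delta g-q'(0)$ is bounded and locally $C^{1,1}$. The precise assumptions are (2.1)–(2.3). Our main result is the formula
$$\|u_B-u\|_V^2=\int_\Sigma\Theta_B(F)\,d\mathcal H^{d-1}+o(\delta^{3/2}),$$
which holds uniformly in $B$. Here $\delta$ is the penetration under a fixed pressure, $\Sigma$ is the regular part of the free boundary, and $\Theta_B$ is obtained from $B$ by quadratures. The main difficulty is to show that singular points, zeros of $F$ and irregularities of $B$ produce no further term of order $\delta^{3/2}$.

Section 2 contains the assumptions and the construction of $\Theta_B$. In Section 3 we prove the formula above, Theorem 3.1. In Section 4 we show that the linear law is asymptotically optimal among all laws of a given maximal stiffness. In Section 5 we find the first order term of $u_B-u$ outside the contact set, when $q'$ is Lipschitz and right differentiable and the laws satisfy a nondegeneracy condition. Section 6 treats power laws and shows that $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ in Theorem 3.1.

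## 2. PRELIMINARIES

We use standard elliptic estimates [9], basic facts on sets of finite perimeter [1], and Kato's inequality $\Delta z^+\ge1_{\{z>0\}}\Delta z$. Constants denoted by $C$ may depend on the data, but never on $B$.

**Assumptions.** We consider the following conditions, in which $\mu_1$ is the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$.
$$f\in L^\infty(\Omega),\qquad g\in W^{2,\infty}(\Omega),\qquad g>0\ \text{ on }\partial\Omega.\tag{2.1}$$
$$\begin{cases}\text{(a) } q(r)+\frac L2r^2\text{ is convex for some }0\le L<\mu_1,\\ \text{(b) } |\partial q(r)|\le C(1+|r|)\text{ for all }r\in\mathbb R,\\ \text{(c) } q\text{ has a Lipschitz derivative near }0.\end{cases}\tag{2.2}$$
$$F:=f+\Delta g-q'(0)\in W^{2,\infty}_{\rm loc}(\Omega).\tag{2.3}$$
Condition (2.2)(a) combines the relaxed monotonicity and smallness conditions of [20]. The function $q$ may be nonconvex, and it may be nondifferentiable away from $0$.

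**Foundation laws.** We fix a reference pressure $M>\|F\|_{L^\infty}$.

**Definition 2.1.** A *law* is a convex lower semicontinuous function $B:\mathbb R\to[0,+\infty]$ which vanishes on $(-\infty,0]$ and has $M$ in the range of $\partial B$. For $0<s\le M$ we set
$$\varphi_B(s)=\min\{r:s\in\partial B(r)\},\qquad b_B(s)=\frac1s\int_0^s\varphi_B,\qquad \delta=\delta(B)=\varphi_B(M).$$

Thus $\varphi_B(s)$ is the penetration under the pressure $s$. It is the left derivative of the conjugate function $B^*$. Let $\pi$ be the measure on $[0,M)$ defined by $\pi([0,s))=\varphi_B(s)$. It has mass $\delta$, and
$$B^*(s)=s\,b_B(s)=\int(s-a)^+\,d\pi(a),\qquad 0<s\le M.\tag{2.4}$$
The *truncation* of $B$ is
$$\bar B(r)=\max_{0\le s\le M}\big(sr-B^*(s)\big).\tag{2.5}$$
It equals $B$ on $(-\infty,\delta]$, has slope $M$ on $(\delta,\infty)$, and satisfies $\bar B\le B$.

If $\delta>0$, we set $\hat B(r)=\bar B(\delta r)/\delta$. This function belongs to the class $\mathscr B$ of finite convex functions which vanish on $(-\infty,0]$ and have slope $M$ on $(1,\infty)$. The class $\mathscr B$ is compact for uniform convergence.

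**The solutions.** We write
$$v=g-u,\qquad\Lambda=\{v=0\},\qquad\omega=u_B-u,\qquad U=u_B-g=\omega-v.$$

**Lemma 2.1.** *Assume (2.1) and (2.2). Problems $\mathscr M$ and $\mathscr M_B$ have unique solutions. There is $\delta_0>0$ such that the following hold if $\delta\le\delta_0$.*

(a) *We have $u_B=u_{\bar B}$, and $u,u_B\in C(\overline\Omega)\cap W^{2,r}_{\rm loc}(\Omega)$ for all $r<\infty$.*

(b) *There are selections $\xi\in\partial q(-v)$, $\xi_B\in\partial q(U)$ and $\sigma_B\in\partial\bar B(U)$ such that*
$$-\Delta u+\xi+\sigma=f,\qquad-\Delta u_B+\xi_B+\sigma_B=f,\qquad\sigma=F1_\Lambda\ge0.\tag{2.6}$$

(c) *We have $0\le\omega\le C\delta$ and $U\le\delta$.*

*Proof.* By (2.2)(a), each problem is the optimality condition of a proper, lower semicontinuous, strongly convex functional on $V$. This gives existence and uniqueness.

By the sum rule for subdifferentials, $u$ solves the classical obstacle problem with load $f-\xi$, for some $L^2$ selection $\xi$. The Lewy–Stampacchia inequality [16] gives the first equation in (2.6), with $0\le\sigma\le(f-\xi+\Delta g)^+$ and $\sigma v=0$. Thus $|\Delta u|\le C(1+|u|)$, and the regularity of $u$ follows by bootstrapping. Since $\Delta v=0$ a.e. on $\Lambda$, we get $\sigma=F1_\Lambda$.

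Suppose first that $B=\bar B$. The sum rule gives the second equation, with $0\le\sigma_B\le M$, and hence the regularity of $u_B$. Moreover,
$$-\Delta\omega=\sigma-\sigma_B-(\xi_B-\xi),\qquad(\xi_B-\xi)\,\omega\ge-L\omega^2.\tag{2.7}$$
On $\{\omega<0\}$ we have $\sigma_B=0$. Testing with $\omega^-$ gives $\|\omega^-\|_V^2\le L\|\omega^-\|^2_{L^2}$, so $\omega\ge0$.

Let $\phi\in1+V$ solve $-\Delta\phi=L\phi$. This function is bounded, and $\phi\ge1$. Put $z=(\omega-\delta\phi)^+$. On $\{z>0\}$ we have $\sigma\le\sigma_B$, because either $v>0$ and $\sigma=0$, or $U=\omega>\delta$ and $\sigma_B=M$. Hence $\|z\|_V^2\le L\|z\|_{L^2}^2$, and so $\omega\le\delta\phi$.

On $\{U>\delta\}$ we now have $-\Delta U\le F+C\delta-M<0$ if $\delta$ is small. Testing with $(U-\delta)^+$ gives $U\le\delta$. Finally, $\bar B\le B$ with equality on $(-\infty,\delta]$, so the minimizer for $\bar B$ is also the minimizer for $B$. □

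From now on we replace each law by its truncation. We fix $0<r_0<\min_{\partial\Omega}g$ such that $q'$ is Lipschitz on $[-r_0,r_0]$, and we take $\delta_0\le r_0$. The open set $N=\{v<r_0\}$ contains $\Lambda$ and has compact closure in $\Omega$. In $N$ we have
$$|\xi_B-\xi|\le C\delta,\qquad\Delta v=h\,1_{\{v>0\}},\qquad h:=F-q'(-v)+q'(0).\tag{2.8}$$
Under (2.3), $h$ is Lipschitz and equals $F$ on $\Lambda$. The strong minimum principle shows that $F\ge0$ at every point of $\Lambda$.

**The free boundary.** The next result is due to Caffarelli [4]. For the equation in (2.8) with a positive Hölder continuous $h$, see [7].

**Proposition 2.1.** *Assume (2.1)–(2.3). Each point $y\in\partial\Lambda$ with $F(y)>0$ is of one of two types.*

(a) *Regular: near $y$, the set $\Lambda$ is the closed region on one side of a $C^1$ hypersurface.*

(b) *Singular: as $r\to0$, $v(y+rz)/r^2$ converges locally uniformly to a nonzero quadratic form $Q_y(z)\ge0$.*

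*The singular points with $\dim\ker Q_y=j$ lie in countably many $C^1$ manifolds of dimension $j$.*

We denote by $\Sigma$ the set of regular points, and by $\nu$ the unit normal on $\Sigma$ pointing out of $\Lambda$. Note that $\Lambda$ has density zero at singular points.

**The layer profile.** Let $B$ be a law and $0<s<M$. Write $\bar r=\varphi_B(s)$, $b=b_B(s)$ and
$$H(r)=B(r)+B^*(s)-sr.$$
The function $H$ is positive and decreasing on $(-\infty,\bar r)$, and $H(\bar r)=0$. Let $Z$ be the inverse of the decreasing function
$$r\longmapsto\sqrt{2b/s}-\int_0^r\frac{dt}{\sqrt{2H(t)}},\qquad r<\bar r.$$
If the domain of $Z$ is bounded below, we extend $Z$ to the left by the value $\bar r$. We define
$$W_{B,s}(z)=Z(z)+\frac s2(z^+)^2,\qquad\Theta_B(s)=\int_{\mathbb R}W_{B,s}'(z)^2\,dz.\tag{2.9}$$
A change of variables gives $\Theta_B=\delta^{3/2}\Theta_{\hat B}$.

**Lemma 2.2.** *The function $W=W_{B,s}$ satisfies*
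$$W''+s1_{\{z<0\}}\in\partial B\big(W-\tfrac s2(z^+)^2\big)\quad\text{a.e. in }\mathbb R.$$
*It is nonincreasing, tends to $\bar r$ at $-\infty$, and equals $b$ for $z\ge\sqrt{2b/s}$. Moreover,*
$$|W'(z)|\le\delta/|z|,\qquad\Theta_B(s)\le\sqrt{2s}\,\delta^{3/2}.\tag{2.10}$$

*Proof.* We have $Z'=-\sqrt{2H(Z)}$, so $Z''+s\in\partial B(Z)\cap[0,s]$ a.e. This gives the inclusion. It also shows that $W$ is concave for $z<0$ and convex for $z>0$.

For $r\le0$ we have $H(r)=s(b-r)$. Hence $Z(z)=b-sz^2/2$ for $z\ge\sqrt{2b/s}$, and $W=b$ there. It follows that $W$ decreases from $\bar r$ to $b$, and that $|W'|$ decreases as one moves away from $0$. This proves the first bound. The second follows from
$$|W'|\le\sqrt{2H(W(0))}\le\sqrt{2H(0)}\le\sqrt{2s\delta},\qquad\int_{\mathbb R}|W'|\le\delta.\qquad\square$$

For the linear law $B(r)=(r^+)^2/(2\lambda)$ we find $b=\lambda s/2$. With $t=z/\sqrt\lambda$, we have $W'=s\sqrt\lambda\,(t^+-e^{t-1})$ for $t\le1$, and $W'=0$ for $t\ge1$. Therefore
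$$\Theta_B(s)=\kappa_1\lambda^{3/2}s^2,\qquad\kappa_1=\int_{-\infty}^1(e^{t-1}-t^+)^2\,dt=\frac56-\frac2e.\tag{2.11}$$

## 3. AN ASYMPTOTIC FORMULA

This section is devoted to the following theorem.

**Theorem 3.1.** *Assume (2.1)–(2.3). Then $\int_\Sigma\sqrt F\,d\mathcal H^{d-1}<\infty$. For each $\psi\in C(\overline\Omega)$,*
$$\int_\Omega\psi\,|\nabla(u_B-u)|^2\,dx=\int_\Sigma\psi\,\Theta_B(F)\,d\mathcal H^{d-1}+o(\delta^{3/2})\tag{3.1}$$
*as $\delta=\delta(B)\to0^+$, uniformly over all laws $B$. In particular, for all laws with $\delta$ small enough,*
$$\|u_B-u\|_V\le C\delta^{3/4}.\tag{3.2}$$

The proof requires five lemmas. The first two describe the error near a contact point, by means of the inclusion
$$\Delta W+\bar\sigma\in\partial B(W-\bar v)\quad\text{a.e. in }\mathbb R^d.\tag{3.3}$$
Here $B\in\mathscr B$, $\bar v$ is continuous and $\bar\sigma$ is bounded. Solutions have bounded Laplacians, so bounded families of solutions are equi-Lipschitz and precompact in $C^1_{\rm loc}$. Writing (3.3) as a subgradient inequality, we see that it is preserved when $B$, $W$, $\bar v$ converge locally uniformly and $\bar\sigma$ converges weakly\*.

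**Lemma 3.1.** (a) *Let $W$ and $W_0$ be bounded solutions of (3.3). Assume that $\bar v$, $\bar\sigma$ and $W_0$ are invariant under the translations in a subspace of codimension two. Then there is a constant $c$, with $|c|=\sup|W-W_0|$, such that $W_0+c$ solves (3.3) and is a locally uniform limit of translates of $W$.*

(b) *If $0<s<M$, $\bar v=\frac s2(z_d^+)^2$ and $\bar\sigma=s1_{\{z_d<0\}}$, then $W_{B,s}(z_d)$ is the only bounded solution of (3.3).*

*Proof.* (a) By Kato's inequality and the monotonicity of $\partial B$, the function $|W-W_0|$ is subharmonic. The supremum of its translates along the subspace is a bounded continuous subharmonic function of two variables. It is therefore constant.

Thus there are points $z_n$ of the subspace at which $|W-W_0|$ tends to its supremum. A subsequence of $W(z_n+\cdot)$ converges to a solution $W_1$, and $|W_1-W_0|$ attains its maximum at $0$. By the strong maximum principle, $W_1-W_0$ is constant.

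(b) Apply (a) with $W_0=W_{B,s}(z_d)$ and suppose that $c\ne0$. Then $P=Z''+s$ belongs a.e. to both $\partial B(Z)$ and $\partial B(Z+c)$. So $B$ is affine, with slope $P(z)$, on the interval with endpoints $Z(z)$ and $Z(z)+c$.

These intervals have fixed length and move continuously with $z$, so all the slopes coincide. For large $z$ the intervals lie in $(-\infty,0)$, and hence $P=0$ a.e. Then $W_{B,s}''=-s$ for $z<0$, which contradicts boundedness. □

We call a sequence of laws $\{B_n\}$ *normalized* if $\delta_n=\delta(B_n)>0$ decreases to $0$ and $\hat B_n$ converges uniformly to some $\hat B\in\mathscr B$. Every sequence with $0<\delta_n\to0$ has a normalized subsequence. We write $\omega_n=u_{B_n}-u$.

**Lemma 3.2.** *Let $y_n\in\Lambda$, $y_n\to y$ and $0<\ell_n\to0$.*

(a) *Along a subsequence, $v(y_n+\ell_n\cdot)/\ell_n^2\to\bar v$ in $C^1_{\rm loc}$ and $\sigma(y_n+\ell_n\cdot)\to\bar\sigma$ weakly\*. If $\ell_n=\sqrt{\delta_n}$ for a normalized sequence, then, along a further subsequence, $\omega_n(y_n+\ell_n\cdot)/\delta_n$ converges in $C^1_{\rm loc}$ to a bounded solution $W\ge0$ of (3.3) with the law $\hat B$.*

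(b) *If $y_n,y\in\Sigma$, then the whole sequences converge. With $s=F(y)$ and $t=z\cdot\nu(y)$, the limits are*
$$\bar v=\tfrac s2(t^+)^2,\qquad\bar\sigma=s1_{\{t<0\}},\qquad W=W_{\hat B,s}(t).$$

(c) *The function $(B,s)\mapsto\Theta_B(s)$ is continuous on $\mathscr B\times(0,M)$.*

*Proof.* (a) The rescalings of $v$ are nonnegative, vanish at $0$ and have bounded Laplacians. By Harnack's inequality they are locally bounded, and hence precompact in $C^1_{\rm loc}$. The rescalings of $\omega_n$ are bounded by Lemma 2.1. By (2.7) and (2.8), they satisfy the rescaled inclusion up to a term $O(\delta_n)$. We may therefore pass to the limit.

(b) The rescaled contact sets converge to the half-space $\{t\le0\}$, which identifies $\bar\sigma$. By (2.8), $\bar v-\frac s2(t^+)^2$ is harmonic in $\mathbb R^d$. It vanishes on that half-space, so it is zero. Lemma 3.1(b) identifies $W$.

(c) By compactness and Lemma 3.1(b), $W_{B,s}$ depends continuously on $(B,s)$ in $C^1_{\rm loc}$. The first bound in (2.10) controls the tails of the integral in (2.9). □

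We now prepare the estimate of the error away from $\Sigma$. Let $G$ be the product of $F$ and a cutoff function in $C_c^\infty(N)$ which equals $1$ near $\Lambda$. Then $G\in W^{2,\infty}(\mathbb R^d)$ and $\sigma=G1_\Lambda$. On $\{G>0\}$ we set
$$r(x)=\frac{c_0\,G(x)}{|\nabla G(x)|+\sqrt{G(x)}}\le c_0\sqrt{G(x)}.$$
For small $c_0>0$, Taylor's formula shows that $G$, $|\nabla G|+\sqrt G$ and $r$ vary by at most a factor $2$ on the ball of center $x$ and radius $20r(x)$. Also, if this ball meets $\Lambda$, then it lies in $N$ and $G=F$ on it.

The Whitney construction [10, Section 1.4] gives a locally finite cover of $\{G>0\}$ by balls $O_i$, with centers $x_i$ and radii $r_i=r(x_i)$, such that the doubled balls $2O_i$ have bounded overlap. It also gives a partition of unity $\theta_i\in C_c^\infty(O_i)$ with $|\nabla\theta_i|\le C/r_i$. We write $G_i=G(x_i)$.

Part (a) of the next lemma is a case of the estimates for roots of smooth functions in [8]. Part (b) uses a scaled form of the perimeter estimate of [3]. We include short proofs.

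**Lemma 3.3.** (a) *For all $a\in\mathbb R$ and $t>0$, the set $\{|G-a|<t|\nabla G|^2\}$ has measure at most $Ct$.*

(b) *In $\{G>0\}$, the set $\Lambda$ has locally finite perimeter and $|D1_\Lambda|$ is the restriction of $\mathcal H^{d-1}$ to $\Sigma$. Moreover, $\int_\Sigma\sqrt F\,d\mathcal H^{d-1}<\infty$.*

*Proof.* (a) Since $G$ has compact support, we may assume that $4t\|D^2G\|_\infty\le1$. Let $\Phi=(G-a)/(|\nabla G|^2+\varepsilon)$ and $\Phi_t=\max(-t,\min(\Phi,t))$. On $\{|\Phi|<t\}$ we have
$$\nabla\Phi\cdot\nabla G=\frac{|\nabla G|^2-2\Phi\,D^2G(\nabla G,\nabla G)}{|\nabla G|^2+\varepsilon}\ge\frac12\,\frac{|\nabla G|^2}{|\nabla G|^2+\varepsilon}.$$
The integral of the left side over this set equals $-\int\Phi_t\Delta G$, which is at most $t\|\Delta G\|_{L^1}$. We conclude by letting $\varepsilon\to0$.

(b) Suppose that $2O_i$ meets $\Lambda$. On $20O_i$ we have $|\Delta v|\le2G_i+Cv$. Harnack's inequality and the gradient estimate give $v\le CG_ir_i^2$ and $|\nabla v|\le CG_ir_i$ on $4O_i$. For small $c_0$ it follows that $h\ge G_i/4$ and $|\nabla h|\le CG_i/r_i$ there.

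Let $|y|<r_i$ and $z=v(\cdot+y)-v$. Wherever $1_{\{v(\cdot+y)>0\}}-1_{\{v>0\}}$ is nonzero, it has the sign of $z$. Therefore (2.8) and Kato's inequality give
$$\Delta|z|\ge\frac{G_i}4\,|1_\Lambda(\cdot+y)-1_\Lambda|-C|y|\frac{G_i}{r_i}\quad\text{in }3O_i.$$
We test with a cutoff function and use $|z|\le C|y|G_ir_i$. This yields
$$\int_{2O_i}|1_\Lambda(\cdot+y)-1_\Lambda|\le C|y|\,r_i^{d-1},$$
so the perimeter of $\Lambda$ in $2O_i$ is at most $Cr_i^{d-1}$.

At points of the reduced boundary, $\Lambda$ has density $1/2$. By Proposition 2.1, the reduced boundary in $\{G>0\}$ is therefore $\Sigma$, and De Giorgi's theorem gives the formula for $|D1_\Lambda|$. Finally,
$$\int_\Sigma\sqrt F\,d\mathcal H^{d-1}\le C\sum_i\sqrt{G_i}\,r_i^{d-1}\le C\int_{\{G>0\}}\Big(1+\frac{|\nabla G|}{\sqrt G}\Big)dx.$$
The last integral is finite, since (a) with $a=0$ shows that $|\nabla G|/\sqrt G$ is in weak $L^2$. □

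The next lemma is a local form of the usual duality argument. Its right side does not involve $u_B$.

**Lemma 3.4.** *Let $\zeta:\overline\Omega\to[0,1]$ and $w:\overline\Omega\to[0,\delta]$ be Lipschitz, with $w$ supported in $N$. Set $\mathcal G(w)=B(w)+B^*(\sigma)-\sigma w\ge0$. Then*
$$\int_\Omega\zeta^2|\nabla\omega|^2\le C\int_\Omega\zeta^2\big(|\nabla w|^2+\mathcal G(w)\big)+C\delta^2\int_\Omega\big(1+|\nabla\zeta|^2\big).\tag{3.4}$$

*Proof.* Since $\sigma v=0$, we have $\sigma\omega=\sigma U\le B(U)+B^*(\sigma)$. Since $\sigma_B\in\partial B(U)$ and $B$ is nondecreasing,
$$\sigma_B(w-\omega)=\sigma_B(w-v-U)\le B(w-v)-B(U)\le B(w)-B(U).$$
Adding these inequalities gives $(\sigma-\sigma_B)(\omega-w)\le\mathcal G(w)$.

We also have $-(\xi_B-\xi)(\omega-w)\le C\delta^2$. In $N$ this follows from (2.8), and outside $N$ from (2.7). We now test the equation in (2.7) with $\zeta^2(\omega-w)$, and use $|\omega-w|\le C\delta$ and Young's inequality. □

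**Lemma 3.5.** *Let $S\subset\Sigma$ be compact, possibly empty, and let $0<\eta<1$. For all sufficiently large $R$,*
$$\limsup_{\delta\to0}\ \delta^{-3/2}\int_{\{\operatorname{dist}(\cdot,S)\ge2R\sqrt\delta\}}|\nabla\omega|^2\le C\eta^{2/3}+C_\eta\int_{\Sigma\setminus S}\sqrt F\,d\mathcal H^{d-1}+\frac{C_S}R.$$
*The upper limit is taken over all laws. The constants depend on $\eta$ and $S$ only as indicated, and they do not depend on $R$.*

*Proof.* We construct a function $w$ for Lemma 3.4 and estimate it in four steps.

*Step i) Construction of $w$.* For $0\le a<M$ we set
$$\rho=|\nabla G|+\eta\delta^{1/4},\qquad\tau=\delta^{1/3}\rho^{2/3},\qquad\beta_a=\min\Big\{1,\Big(\frac{G-a}\tau-1\Big)^+\Big\}.$$
Each $\beta_a$ is Lipschitz and vanishes outside $A=\{G\ge\tau\}$, which is a compact subset of $\{G>0\}$. Let $\chi_i$ be a mollification of $1_\Lambda$ at the scale $\ell_i=\min\{r_i,\sqrt{\delta/G_i}\}$. We define
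$$\chi=\sum_i\theta_i\chi_i,\qquad w=\chi\int\beta_a\,d\pi(a).$$
Then $w$ is admissible in Lemma 3.4.

Since $(s-a)\chi\beta_a\le(s-a)^+$, relations (2.4) and (2.5) give $B(w)\le\int a\chi\beta_a\,d\pi(a)$. Hence
$$\mathcal G(w)\le\int\big[(\sigma-a)^+-(\sigma-a)\chi\beta_a\big]\,d\pi(a).$$
The integrand equals $(G-a)^+(1-\chi\beta_a)$ on $\Lambda$, and $a\chi\beta_a$ outside $\Lambda$. In both cases it is at most $(G-a)^+(1-\beta_a)+1_AG|\chi-1_\Lambda|$. Therefore
$$|\nabla w|^2+\mathcal G(w)\le\int I_a\,d\pi(a)+J,\tag{3.5}$$
where
$$I_a=2\delta|\nabla\beta_a|^2+(G-a)^+(1-\beta_a),\qquad J=1_A\big(2\delta^2|\nabla\chi|^2+\delta G|\chi-1_\Lambda|\big).$$

*Step ii) Estimate of $I_a$.* This function vanishes a.e. outside $E_a=\{0<G-a<2\tau\}$. Using $\tau^3=\delta\rho^2$ and $|\nabla\tau|\le\tau|D^2G|/\rho$, we obtain
$$I_a\le C\tau1_{E_a}+C\delta\,|D^2G|^2/\rho^2.$$
The function $\delta^{1/2}|D^2G|^2/\rho^2$ is bounded by $\eta^{-2}|D^2G|^2$. It tends to $0$ a.e., because $D^2G=0$ a.e. on $\{\nabla G=0\}$. So its integral tends to $0$.

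To estimate $\delta^{-1/2}\int_{E_a}\tau$, we fix an integer $j_0\ge0$ and split $E_a$ as follows.

- The part where $\nabla G=0$ contributes at most $\eta^{2/3}|\Omega|$.
- The set $\{0<|\nabla G|\le2^{j_0}\delta^{1/4}\}$ has measure tending to $0$, and $\delta^{-1/2}\tau$ is bounded on it.
- Where $2^j\delta^{1/4}<|\nabla G|\le2^{j+1}\delta^{1/4}$ with $j\ge j_0$, we have $\tau\le C2^{2j/3}\delta^{1/2}\le C2^{-4j/3}|\nabla G|^2$. By Lemma 3.3(a), this part contributes at most $C2^{-2j/3}$.

We sum over $j$, let $\delta\to0$, and then let $j_0\to\infty$. This gives
$$\limsup_{\delta\to0}\ \delta^{-1/2}\sup_a\int_\Omega I_a\le C\eta^{2/3}.\tag{3.6}$$

*Step iii) Estimate of $J$.* On $A$ we have $G^{3/2}\ge\delta^{1/2}|\nabla G|$ and $G\ge\eta^{2/3}\delta^{1/2}$. Thus $\sqrt{\delta/G}\le C_\eta r$ on $A$, and
$$C_\eta^{-1}\sqrt{\delta/G_i}\le\ell_i\le\sqrt{\delta/G_i}\qquad\text{if }O_i\cap A\ne\emptyset.\tag{3.7}$$

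Let $E=\{\operatorname{dist}(\cdot,S)>R\sqrt\delta\}$. Let $\Sigma_i$ be the set of points of $\Sigma\cap2O_i$ within distance $\ell_i$ of $E$. If $2O_i$ meets $S$, then $\ell_i^2\le2\delta/\min_SF$. So all the sets $\Sigma_i$ are disjoint from $S$ when $R$ is large.

Lemma 3.3(b) and the usual estimates for mollified $BV$ functions give
$$\int_{E\cap O_i}\big(|\nabla\chi_i|+\ell_i^{-1}|\chi_i-1_\Lambda|\big)\le C\,\mathcal H^{d-1}(\Sigma_i).$$
The integrand is bounded by $C/\ell_i$. Moreover, $|\nabla\theta_i|\le C/\ell_i$ and
$$\nabla\chi=\sum_i\big(\theta_i\nabla\chi_i+(\chi_i-1_\Lambda)\nabla\theta_i\big).$$
Using the bounded overlap and (3.7), we obtain
$$\int_EJ\le C\sum_{O_i\cap A\neq\emptyset}\Big(\frac{\delta^2}{\ell_i}+\delta G_i\ell_i\Big)\mathcal H^{d-1}(\Sigma_i)\le C_\eta\,\delta^{3/2}\int_{\Sigma\setminus S}\sqrt F\,d\mathcal H^{d-1}.\tag{3.8}$$

*Step iv) Conclusion.* Take $\zeta=\min\{1,(\operatorname{dist}(\cdot,S)/(R\sqrt\delta)-1)^+\}$, with $\zeta=1$ if $S=\emptyset$. Since $S$ is a compact subset of a $C^1$ hypersurface, we have $\delta^2\int|\nabla\zeta|^2\le C_S\delta^{3/2}/R$ for small $\delta$. The lemma follows from (3.4), (3.5), (3.6) and (3.8), because $\pi$ has mass $\delta$. □

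*Proof of Theorem 3.1.* The first assertion is part of Lemma 3.3. By the compactness of $\mathscr B$, it suffices to prove (3.1) along a normalized sequence. Lemma 3.2(c), (2.10) and dominated convergence give
$$\delta_n^{-3/2}\int_\Sigma\psi\,\Theta_{B_n}(F)\,d\mathcal H^{d-1}\to\int_\Sigma\psi\,\Theta_{\hat B}(F)\,d\mathcal H^{d-1}.$$
We show that $\delta_n^{-3/2}\int\psi|\nabla\omega_n|^2$ has the same limit.

Call a compact set $S\subset\Sigma$ a *patch* if, in suitable Cartesian coordinates, $\Lambda=\{x_d\le\gamma(x')\}$ near $S$, with $\gamma\in C^1$. Near a patch we write
$$x=y+\sqrt{\delta_n}\,t\,\mathbf e_d,\qquad y=(x',\gamma(x')).$$
Then $dx=\sqrt{\delta_n}\,dx'dt$ and $dx'=\nu_d\,d\mathcal H^{d-1}(y)$.

The function $|\nabla\omega_n(x)|^2/\delta_n$ is uniformly bounded near $S$, by interior estimates. By Lemma 3.2(b), it converges to $W'_{\hat B,F(y)}(t\nu_d)^2$. Next, $\operatorname{dist}(x,S)/\sqrt{\delta_n}$ tends to $|t|\nu_d$ if $x'$ is a density point of the projection of $S$, and to $\infty$ if $x'$ is outside this projection. Dominated convergence gives
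$$\delta_n^{-3/2}\int_{\{\operatorname{dist}(\cdot,S)<2R\sqrt{\delta_n}\}}\psi|\nabla\omega_n|^2\to\int_S\psi(y)\int_{-2R}^{2R}W'_{\hat B,F(y)}(z)^2\,dz\,d\mathcal H^{d-1}(y).\tag{3.9}$$

The same holds if $S$ is a finite disjoint union of patches. By inner regularity, such a union can be chosen with $\int_{\Sigma\setminus S}\sqrt F\,d\mathcal H^{d-1}$ arbitrarily small. We combine (3.9) with Lemma 3.5. Then we let $R\to\infty$, let $S$ exhaust $\Sigma$, and let $\eta\to0$, in this order. This proves (3.1). Estimate (3.2) follows from (3.1) and (2.10). □

The weight $\psi$ in (3.1) shows that, at order $\delta^{3/2}$, the energy of the error is carried by $\Sigma$. The singular set contributes nothing, even when it has positive $\mathcal H^{d-1}$ measure. If the integral over $\Sigma$ is itself $o(\delta^{3/2})$, the theorem gives only $\|u_B-u\|_V=o(\delta^{3/4})$.

## 4. AN OPTIMALITY RESULT

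The error can be reduced by making the foundation stiffer, at the price of a worse conditioned problem. It is therefore natural to compare laws with the same maximal stiffness.

**Theorem 4.1.** *Assume (2.1)–(2.3). Let $\{B_n\}$ be laws with $\delta(B_n)\to0$, whose truncations have Lipschitz derivatives with constants $k_n$. Then*
$$\liminf_{n\to\infty}\ k_n^{3/2}\,\|u_{B_n}-u\|_V^2\ \ge\ \Big(\frac56-\frac2e\Big)\int_\Sigma F^2\,d\mathcal H^{d-1}.\tag{4.1}$$
*For the linear laws $B_n(r)=\frac{k_n}2(r^+)^2$ with $k_n\to\infty$, the limit exists and equality holds.*

Inequality (4.1) needs its own proof, since the remainder in (3.1) may be much larger than $k_n^{-3/2}$.

*Proof.* The last statement follows from Theorem 3.1 and (2.11). To prove (4.1), set $\ell_n=k_n^{-1/2}$. Since $M\le k_n\delta(B_n)$, we have $\ell_n\to0$. We may assume that $\ell_n^{-3}\|\omega_n\|_V^2$ has a finite limit. We work near a patch $S$, where $\Lambda=\{x_d\le\gamma(x')\}$.

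*Step i) Differential inequalities.* In $N$, the function $U_n=u_{B_n}-g$ satisfies
$$\Delta U_n=B_n'(U_n)+q'(U_n)-q'(0)-F,$$
and $\nabla U_n$ is locally bounded, uniformly in $n$. Put $Y_n=-\partial_dU_n/\ell_n$. Differentiating the equation gives $\ell_n^2\Delta Y_n=a_nY_n+O(\ell_n)$, with $0\le a_n\le1$. By Kato's inequality,
$$\ell_n^2\Delta Y_n^\pm\ge-C\ell_n,\qquad\ell_n^2\Delta Y_n\le Y_n^++C\ell_n.\tag{4.2}$$

*Step ii) Passage to the limit.* We use the variables $(x',t)$ defined by $x_d=\gamma(x')+\ell_nt$. We write $z=\nu_dt$ and $s=F(x',\gamma(x'))$. The functions $E_n=-\partial_d\omega_n/\ell_n$ satisfy
$$\iint E_n^2\,dx'dt=\ell_n^{-3}\int|\partial_d\omega_n|^2\,dx.$$
Along a subsequence they converge weakly, on bounded ranges of $t$, to a function $E$ which is square integrable in $(x',t)$.

By Lemma 3.2(b), $\partial_dv/\ell_n\to s\nu_dz^+$ locally uniformly. Thus $Y_n\rightharpoonup Y=s\nu_dz^++E$. Also $Y_n^-\le|E_n|+o(1)$, so we may assume that $Y_n^-\rightharpoonup P$, where $P\ge0$ is square integrable.

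Let $\gamma_n$ be the mollification of $\gamma$ at the scale $\ell_n$, with an even kernel. Since $\gamma\in C^1$, we have, locally uniformly,
$$\gamma_n-\gamma=o(\ell_n),\qquad\nabla\gamma_n\to\nabla\gamma,\qquad\ell_nD^2\gamma_n\to0.$$
For a test function $\psi\ge0$, put $\Psi_n(x)=\psi(x',(x_d-\gamma_n(x'))/\ell_n)$. In the variables $(x',t)$ we have $\Psi_n\to\psi$ and $\ell_n^2\Delta\Psi_n\to\nu_d^{-2}\partial_t^2\psi=\partial_z^2\psi$, uniformly. Testing (4.2) with $\Psi_n$ we obtain, for a.e. $x'$,
$$\partial_z^2P\ge0,\qquad\partial_z^2(Y+P)\ge0,\qquad\partial_z^2Y\le Y+P.$$
A convex square integrable function on $\mathbb R$ is zero. Hence $P=0$ and $0\le\partial_z^2Y\le Y$.

*Step iii) Comparison with the linear law.* Fix such an $x'$. The function $E$ is convex and square integrable on each of the half-lines $z<0$ and $z>0$. So it is nonnegative and tends to $0$ at $\pm\infty$.

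The function $\Phi=Y-s\nu_de^{z-1}$ therefore satisfies $\Phi''\le\Phi$ on $(-\infty,1)$, with $\Phi(1)\ge0$ and $\Phi(-\infty)=0$. By the maximum principle, $\Phi\ge0$ on this interval. This means that
$$E\ge s\nu_d\,(e^{z-1}-z^+)\ge0\qquad\text{for }z\le1.$$
We square and integrate, using $dt=dz/\nu_d$ and $dx'=\nu_d\,d\mathcal H^{d-1}$. By weak lower semicontinuity, for every neighborhood $O$ of $S$,
$$\liminf\ \ell_n^{-3}\int_O|\nabla\omega_n|^2\ge\kappa_1\int_S\nu_d^2F^2\,d\mathcal H^{d-1}.$$

Given $\varepsilon>0$, we exhaust $\Sigma$ in measure by finite disjoint unions of patches, on each of which $\nu_d\ge1-\varepsilon$ in its own coordinates. Adding the estimates and letting $\varepsilon\to0$ gives (4.1). □

Consider the laws (1.1) with a function $p$ of Lipschitz constant $L_p$, as in [20]. Theorem 4.1 applies with the stiffness $L_p/\lambda$. Thus, if $\Sigma\ne\emptyset$, no such function gives an error $o(\lambda^{3/4})$, and $p(r)=L_pr^+$ attains the best constant.

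## 5. A FIRST ORDER EXPANSION

We now study the error in the noncontact set $D=\Omega\setminus\Lambda$. We need two additional assumptions:
$$q'\text{ is Lipschitz and has a right derivative }q''_+\text{ at every point},\tag{5.1}$$
$$\liminf_{n\to\infty}B_n(t\delta_n)/\delta_n>0\qquad\forall\,t\in(0,1).\tag{5.2}$$
The second one excludes laws which, in the limit, offer no resistance over a fixed fraction of the depth $\delta_n$.

Let $a=q''_+(-v)$, so that $-L\le a\le C$. Let $X$ be the Brownian motion generated by $\Delta$, and let $T$ be its exit time from $D$. For a bounded Borel function $b$ on $\partial D$, we set
$$\mathcal Sb(x)=\mathbb E_x\Big[b(X_T)\exp\Big(-\int_0^Ta(X_t)\,dt\Big)\Big],\qquad x\in D.$$
This is the generalized solution of $-\Delta w+aw=0$ in $D$ with boundary data $b$; see [6]. For $q=0$ it is the integral of $b$ with respect to harmonic measure.

The expectation is finite. Indeed, let $\phi\ge1$ be the function in the proof of Lemma 2.1. Then $e^{Lt}\phi(X_t)$ is a positive local martingale up to time $T$, and so $\mathbb E_xe^{LT}\le\phi(x)$.

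**Theorem 5.1.** *Assume (2.1)–(2.3) and (5.1). Let $\{B_n\}$ be laws with $0<\delta_n\to0$ which satisfy (5.2). Then, for every $x\in D$,*
$$u_{B_n}(x)=u(x)+\mathcal S\big(b_{B_n}(F)\,1_\Sigma\big)(x)+o(\delta_n).\tag{5.3}$$

*Proof.* We may assume that the sequence is normalized. By (5.2), $\hat B>0$ on $(0,\infty)$. Put $w_n=\omega_n/\delta_n$ and $b=b_{\hat B}(F)1_\Sigma$. The functions $b_{B_n}(F)1_\Sigma/\delta_n$ converge boundedly to $b$. So it suffices to show that $w_n(x)\to\mathcal Sb(x)$.

*Step i) Outside a polar set, $w_n\to0$ on $\partial D\setminus\Sigma$.* On $\partial\Omega$ we have $w_n=0$. Let $y\in\partial\Lambda\setminus\Sigma$, and apply Lemma 3.2(a) with $y_n=y$ and $\ell_n=\sqrt{\delta_n}$.

If $F(y)=0$, then $\bar\sigma=0$. Also $\bar v=0$, since it is a nonnegative harmonic function vanishing at $0$. Otherwise $y$ is singular, so that $\bar\sigma=0$ and $\bar v=Q_y$. By Proposition 2.1, the singular points with $\dim\ker Q_y\le d-3$ form a polar set, which we discard.

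In the remaining cases, Lemma 3.1(a) applies with $W_0=0$. It shows that the constant $c=\sup W$ solves (3.3), that is, $0\in\partial\hat B(c-\bar v)$ a.e. Since $\bar v(0)=0$, we get $\hat B(c)=0$, and hence $c=0$. Every subsequential limit $W$ is thus zero, and $w_n(y)\to0$.

*Step ii) A representation formula.* Fix $A>1$ with $w_n\le A$ for all $n$. Let $T_n$ be the exit time from $D_n=\{x\in\Omega:v(x)>A\delta_n\}$. Then $T_n\uparrow T$.

Set $a_n=(\xi_{B_n}-\xi)/\omega_n$ where $\omega_n>0$, and $a_n=a$ elsewhere. We have $-L\le a_n\le C$ and $a_n\to a$ pointwise. By (2.7), $\Delta w_n\ge a_nw_n$ in $D$. Equality holds in $D_n$, because $u_{B_n}<g$ there. For large $n$, the Feynman–Kac formula gives
$$w_n(x)=\mathbb E_x\Big[w_n(X_{T_n})\exp\Big(-\int_0^{T_n}a_n(X_t)\,dt\Big)\Big].$$
The integrand is bounded by $Ae^{LT}$. It therefore remains to prove that $w_n(X_{T_n})\to b(X_T)$ in probability.

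*Step iii) Paths which exit through $\Sigma$.* Suppose that $y=X_T\in\Sigma$ and put $x_n=X_{T_n}$. Then $x_n\to y$ and $v(x_n)=A\delta_n$. For large $n$ we can write $x_n=y_n+d_n\nu(y_n)$, where $y_n\in\Sigma$ is a nearest point of $\Lambda$.

Lemma 3.2(b) with $\ell_n=d_n$ gives $v(x_n)/d_n^2\to F(y)/2$. Hence
$$d_n/\sqrt{\delta_n}\to\sqrt{2A/F(y)}>\sqrt{2b(y)/F(y)}.$$
By Lemma 2.2, the profile equals $b(y)$ at this distance. Lemma 3.2(b) with $\ell_n=\sqrt{\delta_n}$ now gives $w_n(x_n)\to b(y)$.

*Step iv) The remaining paths.* Let $\mathcal E$ be the event $\{X_T\notin\Sigma\}$, and let $p_n=\mathbb P_x(\mathcal E\mid\mathcal F_{T_n})$, where $\mathcal F$ is the Brownian filtration. Since $X_T=\lim X_{T_n}$, the martingale convergence theorem gives $p_n\to1_{\mathcal E}$ in $L^1$.

In $D$ we have $\Delta w_n\ge-LA$, and so
$$w_n(X_{T_n})\le\mathbb E_x\big[w_n(X_T)+LA(T-T_n)\mid\mathcal F_{T_n}\big].$$
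We multiply by $p_n$ and take expectations. Since $\mathbb E_x(T-T_n)\to0$, we obtain
$$0\le\mathbb E_x\big[w_n(X_{T_n})1_{\mathcal E}\big]\le\mathbb E_x\big[w_n(X_T)1_{\mathcal E}\big]+o(1).$$
Brownian motion almost surely avoids polar sets. The right side therefore tends to $0$ by Step i). □

Mechanically, the free part of the membrane sees an obstacle which has moved by the *mean* penetration $b_B(F)$ at regular points, and has not moved at the other free boundary points. For the linear law, this displacement is half of the penetration $\lambda F$.

## 6. EXAMPLES

We first apply the results to compliance functions of power type.

**Corollary 6.1.** *Assume (2.1)–(2.3). Let $B_\lambda$ be given by (1.1), where $p(r)/r^m\to1$ as $r\to0^+$ for some $m>0$. The following hold as $\lambda\to0$.*

(a) *There is a constant $\kappa_m>0$, depending only on $m$, such that*
$$\lambda^{-3/(2m)}\|u_\lambda-u\|_V^2\to\kappa_m\int_\Sigma F^{(m+3)/(2m)}\,d\mathcal H^{d-1}.$$

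(b) *We have $\|u_\lambda-u\|_V=o(\lambda^{3/(4m)})$ if and only if the contact pressure $\sigma$ has a continuous representative. In this case, for $p(r)=r^+$, we have $\|u_\lambda-u\|_V\le C\lambda$.*

(c) *If (5.1) holds, then $\lambda^{-1/m}(u_\lambda-u)$ converges a.e., and in $L^r(\Omega)$ for all $r<\infty$, to the function*
$$F^{1/m}\ \text{ on }\Lambda,\qquad\frac m{m+1}\,\mathcal S\big(F^{1/m}1_\Sigma\big)\ \text{ on }D.$$

*Proof.* We have $\delta\sim(M\lambda)^{1/m}$ and $\hat B_\lambda\to\hat B$, where $\hat B'(r)=Mr^m$ on $[0,1]$. Thus $\varphi_{\hat B}(s)=(s/M)^{1/m}$ and $b_{\hat B}=\frac m{m+1}\varphi_{\hat B}$.

(a) Scaling gives $\Theta_{\hat B}(s)=\kappa_m\sqrt s\,\varphi_{\hat B}(s)^{3/2}$. The constant is positive, because the profile has different limits at $\pm\infty$. We apply Theorem 3.1, Lemma 3.2(c) and dominated convergence.

(b) By (a), the error is $o(\lambda^{3/(4m)})$ exactly when $\Sigma=\emptyset$. At a point of $\Sigma$, the function $\sigma$ has a jump. If $\Sigma=\emptyset$, Lemma 3.3(b) shows that $1_\Lambda$ is a.e. constant on each component of $\{G>0\}$. Then $\sigma$ equals $G$ on some of these components and $0$ elsewhere, so it is Lipschitz. For $p(r)=r^+$ we apply Lemma 3.4 with $\zeta=1$ and $w=\lambda\sigma$, for which $\mathcal G(w)=0$.

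(c) On $D$ we use Theorem 5.1. At a density point $y$ of $\Lambda$, the limits in Lemma 3.2(a) are $\bar v=0$ and $\bar\sigma=F(y)$. The only nonnegative constant solution of (3.3) is then $(F(y)/M)^{1/m}$. By Lemma 3.1(a), $W$ equals this constant. This proves convergence a.e., and Lemma 2.1(c) gives convergence in $L^r$. □

For $m=1$, part (c) justifies extrapolation: under (5.1), we have $2u_{\lambda/2}-u_\lambda-u=o(\lambda)$ in $L^r(\Omega)$, whatever the shape of the contact set.

Our last example shows that the smoothness required in (2.3) is optimal in the Hölder scale.

**Example 6.1.** Let $0<\alpha<1$, $k=1+\alpha$, $q=0$ and $g=1$. Choose $u\in C_c^\infty(\Omega)$ with $u\le1$, such that $u=1$ on a ball. In this ball take disjoint cubes $Q_j$ with sides proportional to $2^{-j}$. Let $\zeta_j\ge0$ be rescaled copies of one cutoff function, supported in $Q_j$ and equal to $1$ on the concentric cube $\frac12Q_j$. With $\ell_j=2^{-j^2}$, set
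$$\sigma=\sum_j\ell_j^k\,\zeta_j\,\big(1+\cos(x_1/\ell_j)\big),\qquad f=-\Delta u+\sigma.$$
Then $F=f\in C^{1,\alpha}(\overline\Omega)$, and $u$ solves Problem $\mathscr M$.

Take $p(r)=(r^+)^m$ with $m>3k/(2-k)$, and $\lambda_j=\ell_j^{m(k+2)-k}$. Lemma 2.1 does not use (2.3). It shows that, for large $j$, the function $W(z)=\ell_j^{-k-2}(u_{\lambda_j}-u)(\ell_jz)$ is nonnegative and satisfies
$$-\Delta W+W^m=1+\cos z_1\qquad\text{for }\ell_jz\in\tfrac12Q_j.$$

We claim that the Dirichlet integrals of the nonnegative solutions of this equation on $(0,2\pi)^d$ are bounded below by a constant $c>0$. Otherwise, take solutions whose gradients tend to $0$ in $L^2$. Testing with cutoff functions bounds them in $L^m_{\rm loc}$. Since $\Delta W\ge-2$, they are locally bounded. A subsequence then converges to a constant solution, which is impossible.

Summing over the period cubes, we obtain
$$\|u_{\lambda_j}-u\|_V^2\ge c'\,2^{-jd}\,\ell_j^{2k+2},\qquad\text{whereas}\qquad\delta_j^{3/2}=C\,\ell_j^{\frac32(k+2-k/m)}.$$
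By the choice of $m$, we have $2k+2<\frac32(k+2-k/m)$. Hence $\delta_j^{-3/4}\|u_{\lambda_j}-u\|_V\to\infty$, and (3.2) fails.

Our results do not cover laws which depend on the position, or a superpotential with a corner at the level of the obstacle. The extension of Theorem 5.1 to nondifferentiable superpotentials also remains open.

## REFERENCES

[1] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford, 2000.

[2] P. Bartman-Szwarc, A. Ochal, D.A. Tarzia, Finite element approximation of a hemivariational inequality for steady-state heat conduction: double-limit convergence of penalization and discretization, arXiv:2609.35538, 2026.

[3] H. Brezis, D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, Indiana Univ. Math. J. 23 (1974), 831-844.

[4] L.A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998), 383-402.

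[5] F. Chouly, P. Hild, On convergence of the penalty method for unilateral contact problems, Appl. Numer. Math. 65 (2013), 27-40.

[6] K.L. Chung, Z. Zhao, From Brownian Motion to Schrödinger's Equation, Springer, Berlin, 1995.

[7] M. Focardi, M.S. Gelli, E. Spadaro, Monotonicity formulas for obstacle problems with Lipschitz coefficients, Calc. Var. Partial Differential Equations 54 (2015), 1547-1573.

[8] M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 12 (2013), 1001-1021.

[9] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, Berlin, 2001.

[10] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

[11] S.D. Howison, C. Reisinger, J.H. Witte, The effect of nonsmooth payoffs on the penalty approximation of American options, SIAM J. Financial Math. 4 (2013), 539-574.

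[12] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, SIAM, Philadelphia, 2000.

[13] S. Migórski, A. Ochal, M. Sofonea, Nonlinear Inclusions and Hemivariational Inequalities, Springer, New York, 2013.

[14] R.H. Nochetto, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries, Numer. Math. 54 (1988), 243-255.

[15] J.T. Oden, J.A.C. Martins, Models and computational methods for dynamic friction phenomena, Comput. Methods Appl. Mech. Engrg. 52 (1985), 527-634.

[16] J.-F. Rodrigues, Obstacle Problems in Mathematical Physics, North-Holland, Amsterdam, 1987.

[17] D.G. Schaeffer, Some examples of singularities in a free boundary, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 4 (1977), 133-144.

[18] R. Scholz, Numerical solution of the obstacle problem by the penalty method, Computing 32 (1984), 297-306.

[19] M. Sofonea, S. Migórski, Variational-Hemivariational Inequalities with Applications, CRC Press, Boca Raton, 2017.

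[20] M. Sofonea, D.A. Tarzia, Well-posedness and convergence results for elliptic hemivariational inequalities, Appl. Set-Valued Anal. Optim. 7 (2025), 1-21.

[21] S. Wang, X.Q. Yang, K.L. Teo, Power penalty method for a linear complementarity problem arising from American option valuation, J. Optim. Theory Appl. 129 (2006), 227-254.
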